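# A Time–Space Trade-off for Monadic inf-Datalog on Positive Register Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Foustoucos and Guessarian [6] evaluate a fixed Monadic inf-Datalog program with $k$ alternating levels of fixed points in $O(n^k)$ steps on a database with $n$ elements. They keep one set for each of the $I$ IDB predicates, and suggest that the time bound can be improved. We determine the best exponent, up to a constant factor, for *positive register machines*. These hold $I+e$ sets, built by rule applications, unions and intersections, without complement. We prove that

1. some programs need $\Omega(n^r)$ steps, with $r=\lceil kI/(I+2ke)\rceil$, however the steps are chosen; so the exponent $k$ is optimal when $e=0$, and

2. for $0<\varepsilon\le1$, every program can be evaluated with $(1+\varepsilon)I$ sets in $(2^knI)^{O(1/\varepsilon)}$ steps.

When $k$ divides $I$, the best exponent is therefore $\Theta(\min(k,\,1+I/e))$.

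## 1 Introduction

A symbolic model checker evaluates a temporal formula by updating sets of states until they reach the required fixed points. Its cost is commonly measured by the number of updates and the number of sets kept. The same measures apply to inf-Datalog, the extension of Datalog with greatest fixed points introduced in [9], whose monadic fragment captures the Modal $\mu$-calculus.

Algorithm1 of [6] evaluates Monadic inf-Datalog by nested loops in space $n\times I$. Its time has exponent $k$. That paper ends by suggesting an improvement, and notes that the algorithm of [2], with exponent about $k/2$, needs exponential space. Later algorithms make the exponent independent of $k$ [1,3,12]. To our knowledge, the least space used by a set-based algorithm of this kind is $O(I\log k)$ sets [12].

In this paper we study what happens near the original space bound. We first give a program for which no schedule of positive operations on $I$ sets beats the exponent of Algorithm1, even a schedule chosen with full knowledge of the database. We then show that a little more space helps a great deal. With one IDB per level, six extra sets bring the exponent down to $k/2+3$, up to logarithmic factors. With $\varepsilon I$ extra sets the exponent no longer grows with $k$. The first example shows that the exponent obtained is optimal in the model, up to a constant factor.

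The restriction on the operations matters. An algorithm that may apply the rules to arbitrary sets needs only polynomially many applications for any $k$ [10], so no lower bound like ours can hold for it.

## 2 Definitions

A program $P$ has unary IDBs $\varphi_1,\dots,\varphi_I$, which occur positively and which we identify with their indices. IDB $c$ has a *level* $\ell(c)\in\{1,\dots,k\}$, and no level is empty. Odd levels are least fixed points, even levels are greatest fixed points, and level 1 is innermost. The opposite parity convention is treated symmetrically.

The domain $\top$ of the database has $n$ elements, so there are $N=nI$ ground IDB *atoms*. Let $T$ be the immediate consequence operator on sets of atoms, and let $T_c(f_1,\dots,f_I)\subseteq\top$ be its component for $c$. For a set of atoms $Y$, we write $Y^j$ for its part of level $j$, and $Y[j\leftarrow Z]$ for the result of replacing that part by $Z$.

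**Definition 1.** Put $\mathrm{Sol}_0(Y)=Y$ and $\mathrm{Sol}_j(Y)=\mathrm{Sol}_{j-1}(Y[j\leftarrow Z])$, where $Z$ is the least ($j$ odd) or greatest ($j$ even) fixed point of
$$Z\mapsto T\big(\mathrm{Sol}_{j-1}(Y[j\leftarrow Z])\big)^j .$$
The *answer* to $P$ is $W=\mathrm{Sol}_k(\emptyset)$.

The set $\mathrm{Sol}_j(Y)$ is monotone in $Y$ and agrees with its image under $T$ on levels $1,\dots,j$. In particular $T(W)=W$.

**Definition 2.** A *positive register machine* has $I+e$ registers, each holding a subset of $\top$ and initially empty. A *positive combination* of sets is built from them with $\cup,\cap,\emptyset,\top$. In one *step* the machine

- applies any number of rules of $P$ in parallel, interpreting the IDBs in their bodies by positive combinations of the registers, and then
- overwrites each register with a positive combination of these results and the old registers.

The choice of steps may depend on the database in any way. The machine *evaluates* $P$ if at the end each of the $I$ components of $W$ is in a register.

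Our lower bound holds for these general steps. Our upper bound uses only the *elementary instructions*
$$X:=\emptyset,\qquad X:=\top,\qquad X:=Y,\qquad f_c:=T_c(f_1,\dots,f_I),$$
where $f_1,\dots,f_I$ are fixed *working* registers. The other $e$ registers are *spare*. As in [6], we do not count the time or space used inside one application of the rules.

**Example 3.** Algorithm1 is a sequence of elementary instructions with $e=0$. One can stop its loops early, omit resets in the manner of [5], or reorder its updates, and still have $e=0$. Storing earlier approximations, as in [1,2], uses spare registers.

## 3 Complexity of Monadic inf-Datalog with spare registers

**Theorem 4.** *Let $k,w\ge1$ and $I=kw$. There is a program with $k$ levels of $w$ IDBs each, and for every $n\ge 7kI$ a database with $n$ elements, on which every evaluation by a positive register machine with $I+e$ registers takes at least*
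$$\Big\lfloor \frac{n}{7kI}\Big\rfloor^{\,r}\ \text{ steps,}\qquad r=\Big\lceil \frac{kI}{I+2ke}\Big\rceil .$$

*Proof.* The program has two rules for each $c$:
$$\varphi_c(x)\leftarrow \mathit{star}(x),\qquad\qquad \varphi_c(x)\leftarrow R_c(x,y_1,\dots,y_I),\ \varphi_1(y_1),\dots,\varphi_I(y_I).$$

Put $q=\lfloor n/(7kI)\rfloor$ and $m=kq+2$. The domain contains an element $*$, the only one satisfying $\mathit{star}$, and disjoint sets
$$Q_c=\{u_{c,1},\dots,u_{c,m},\,v_{c,1},\dots,v_{c,m}\}\qquad(1\le c\le I).$$
These are $2mI+1\le n$ elements, and the remaining ones occur in no relation. Put $u_{c,0}=*$ and
$$(\sigma_{cd},\tau_{cd})=\begin{cases}(0,0)&\text{if }\ell(d)<\ell(c),\\ (1,0)&\text{if }\ell(d)\ge\ell(c)\text{ and }\ell(d)\text{ is odd},\\ (0,1)&\text{if }\ell(d)\ge\ell(c)\text{ and }\ell(d)\text{ is even}.\end{cases}$$
The relation $R_c$ consists of the tuples

- $(x,*,\dots,*)$, for $x\in\{*\}\cup Q_1\cup\dots\cup Q_{c-1}$;
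- $(u_{c,s},\,u_{1,s-\sigma_{c1}},\dots,u_{I,s-\sigma_{cI}})$, for $1\le s\le m$;
- $(v_{c,s},y_1,\dots,y_I)$ with $y_d=v_{d,s-\tau_{cd}}$ and all other $y_i=*$, for each $d$ and $\tau_{cd}<s\le m$.

**The answer.** We show that the answer for $c$ contains every $u_{c,s}$ and no $v_{c,s}$.

Say that a level *reaches* $s$ if each IDB $c$ of that level holds of $u_{c,0},\dots,u_{c,s}$. We prove the following by induction on $j$, for all $1\le s\le m$: if in $Y$ the even levels above $j$ reach $s$ and the odd levels above $j$ reach $s-1$, then in $\mathrm{Sol}_j(Y)$ the levels $1,\dots,j$ reach $s$.

Let $Z$ be the fixed point at level $j$. If $j$ is even, the induction hypothesis shows that $\{\varphi_c(u_{c,i}):\ell(c)=j,\ 0\le i\le s\}$ is contained in its image under the map of Definition 1. Hence it is contained in $Z$. If $j$ is odd, $Z$ reaches $0$ by the first rule. If it reaches $i-1$, with $1\le i\le s$, then the lower levels reach $i$ by the induction hypothesis, so $Z$ reaches $i$. In both cases $Z$ reaches $s$, and the induction hypothesis gives the same for the lower levels.

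Taking $j=k$ and $s=m$ settles the $u$'s. For the $v$'s, use the dual induction with the property "$c$ holds of none of $v_{c,1},\dots,v_{c,s}$", exchanging odd and even.

**What a register can hold.** For $0\le a,b\le m$ let
$$[c;a,b]=\{*\}\cup Q_1\cup\dots\cup Q_{c-1}\cup\{u_{c,s}:s\le a\}\cup\{v_{c,s}:s>b\}.$$
Together with $\emptyset$ and $\top$, these sets form a family closed under $\cup$ and $\cap$, because sets with different $c$ are nested. The first rule yields $[1;0,m]$. On arguments from the family, the second rule for $c$ yields $\emptyset$ if some argument is empty, and a set $[c;a,b]$ otherwise. So the registers always hold members of the family.

In the spirit of [13], we follow which pairs of elements a set separates. For $1\le a,b\le m$, a set $X$ *covers* $(c,a,b)$ if $u_{c,a}\in X$ and $v_{c,b}\notin X$. A triple is *covered at time $t$* if some register covers it after $t$ steps. We use two facts.

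**(F1)** A register covers $(c,a,b)$ exactly when it holds $[c;a',b']$ with $a'\ge a$ and $b'\ge b$. It covers triples of at most one IDB.

**(F2)** If $(c,a,b)$ is covered at time $t$ but not at time $t-1$, then each triple $(d,a-\sigma_{cd},b-\tau_{cd})$ with positive entries is covered at time $t-1$.

Fact (F1) is immediate. For (F2), a triple covered by $X\cup Y$ or $X\cap Y$ is covered by $X$ or by $Y$. So the new triple is covered by the result of a rule, which must be the second rule for $c$. All arguments of that rule contain $*$. By the definition of $R_c$, its $d$-th argument covers the stated triple. This argument is a positive combination of registers, so some register covers the triple too.

**Runs.** Let $A$ be a set of IDBs of level below $\ell(c)$. If $\ell(c)$ is odd, a *run for $(c,a,b;A)$* is a time interval $[t_0,t_1]$ such that

- no triple $(d,1,b)$ with $d\in A\cup\{c\}$ is covered at time $t_0$, and
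- $(c,a,b)$ is covered at time $t_1$.

If $\ell(c)$ is even, replace $(d,1,b)$ by $(d,a,1)$. The *weight* of the run is $\ell(c)-2z/w$, where $z$ is the number of IDBs of level below $\ell(c)$ that are not in $A$. Put $\lambda=1+2e/w$.

*Claim. If $h\ge1$ and $a,b\ge hq+2$, then a run for $(c,a,b;A)$ of weight greater than $(h-1)\lambda$ has length $t_1-t_0\ge q^h$.*

We use induction on $h$. Facts (F1) and (F2) are symmetric under exchanging the two coordinates and the two parities, so assume that $j=\ell(c)$ is odd.

Let $\theta_x$ be the first time in the run at which $(c,x,b)$ is covered. By (F2),
$$t_0<\theta_1<\theta_2<\dots<\theta_a\le t_1 .$$
This proves the case $h=1$.

Let $h\ge2$, and fix $x$ with $a-q\le x<a$. For $d\in A$, the triple $(d,x+1,b)$ is not covered at time $t_0$. By (F2) it can become covered only after $(c,x,b)$ is. Hence it is not covered at time $\theta_x-1$.

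Now apply (F2) to $(c,x,b)$. Since $x,b\ge2$, at time $\theta_x-1$ every IDB $d$ has a register $X_d$ covering one of its triples. These $I$ registers are distinct by (F1). For $d\in A$ we can choose $X_d$ to cover $(d,x,b)$. Then $X_d$ does not cover $(d,x+1,1)$, for otherwise it would cover $(d,x+1,b)$.

So only the remaining $e$ registers can cover triples $(d,x+1,1)$ with $d\in A$, and each covers at most one. Let $A_x$ be the set of $d\in A$ for which this triple is not covered at time $\theta_x-1$. Then $A_x$ misses at most $z+e$ IDBs of level below $j$.

Some level among $j-1,j-3,\dots$ meets $A_x$. Otherwise $z+e\ge w(j-1)/2$, and the weight would be at most $\lambda$. Let $j'=j-1-2i$ be the highest such level, choose $c'\in A_x$ of level $j'$, and let $A'$ be the part of $A_x$ below level $j'$.

By (F2), $(c',x+1,b)$ is covered at time $\theta_{x+1}-1$. As $j'$ is even, $[\theta_x-1,\theta_{x+1}-1]$ is a run for $(c',x+1,b;A')$. The $i$ skipped levels account for $iw$ of the missing IDBs, so its weight is at least
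$$j-1-2i-\frac{2(z+e-iw)}{w}=j-\frac{2z}{w}-\lambda>(h-2)\lambda .$$
Also $x+1,b\ge(h-1)q+2$. Hence $\theta_{x+1}-\theta_x\ge q^{h-1}$. Summing over the $q$ values of $x$ proves the claim.

A whole evaluation is a run for $(c,m,m;A)$, where $c$ has level $k$ and $A$ contains all IDBs of lower level. Its weight is $k$. The claim applies with $h=\lceil k/\lambda\rceil=r$. ∎

For $e=0$ we get $r=k$, the exponent of Algorithm1. We now turn to the upper bound.

**Theorem 5.** *Let $P$ have $I$ IDBs on $k$ levels. Split each level into groups of at most $w$ IDBs, with $g$ groups in all. Let $L\ge0$ be an integer, and put*
$$\widehat M=N\binom{\lfloor\log_2N\rfloor+k}{k},\qquad E=\min(g+6L,\ 3g+2L).$$
*There is a sequence of at most $2^{O(g+L)}\,I\,\widehat M^{\,E/(L+1)}$ elementary instructions, on $I+6Lw$ registers, that evaluates $P$ on every database with $n$ elements.*

The proof starts from a lemma that assembles known ideas: signatures [15], universal trees [4,11], and approximation of the answer from both sides [1,12]. The new part is the schedule that follows it.

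Given sets $\{0,\dots,M\}\supseteq B_1\supseteq\dots\supseteq B_k\supseteq\{0,M\}$ and $1\le a,b\le M$, define
$$a_j^-=\max\{x\in B_j:x<a\},\qquad a_j^+=\min\{x\in B_j:x\ge a\},$$
$$\pi_j(a,b)=(a_j^-,b_j^+)\ \text{ for odd }j,\qquad \pi_j(a,b)=(a_j^+,b_j^-)\ \text{ for even }j.$$

**Lemma 6.** *There are $M\le\widehat M$ and sets $B_j$ as above, depending only on $N$ and $k$, such that every program and database admit chains of sets of atoms*
$$\emptyset=U_0\subseteq\dots\subseteq U_M=W=V_M\subseteq\dots\subseteq V_0=\{\text{all atoms}\}$$
*with the following property. Call a value of IDB $c$* good at $(a,b)$ *if it lies between the $c$-components of $U_a$ and $V_b$. If $a,b\ge1$ and each $f_d$ is good at $\pi_{\ell(d)}(a,b)$, then each $T_c(f_1,\dots,f_I)$ is good at $(a,b)$.*

*Proof.* We first give each atom $p$ of $G=T(\mathrm{Sol}_j(Y))$ a signature $(\rho_j(p),\dots,\rho_1(p))\in\mathbb N^j$. An atom $p'\in G$ of level $i\le j$ *supports* $p$ if
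$$(\rho_j(p'),\dots,\rho_i(p'))\le(\rho_j(p),\dots,\rho_i(p))$$
lexicographically, with strict inequality when $i$ is odd. We require that $p$ be an immediate consequence of its supporting atoms together with the atoms of $Y$ above level $j$.

For $j=0$ this is trivial. For even $j$, take the signatures for $j-1$ at the greatest fixed point and prefix them with $0$. For odd $j$, put
$$Z_0=\emptyset,\qquad G_s=T(\mathrm{Sol}_{j-1}(Y[j\leftarrow Z_s])),\qquad Z_{s+1}=G_s^j .$$
The sets $G_s$ increase to $G$. Give $p$ the least $s$ with $p\in G_s$, followed by its signature in $G_s$. The atoms of $Z_s$ have a smaller first entry. An atom that supported $p$ in $G_s$ either has a smaller first entry, or has first entry $s$ and keeps its old signature after it. So all these atoms support $p$.

The signatures of $W$ are the leaves of an ordered tree with at most $N$ leaves, all at depth $k$. Define $\mathcal T(N,0)$ to be a single node. For $h\ge1$, the subtrees at the root of $\mathcal T(N,h)$ are those of $\mathcal T(\lfloor N/2\rfloor,h)$, then $\mathcal T(N,h-1)$, then those of $\mathcal T(\lfloor N/2\rfloor,h)$ again. Here $\mathcal T(0,h)$ contributes no subtrees. By induction, splitting at a child that contains a median leaf, our tree embeds in $\mathcal T(N,k)$, preserving parents and order. Pascal's identity shows that $\mathcal T(N,k)$ has $M\le\widehat M$ leaves.

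Number these leaves $1,\dots,M$. Let $B_j$ consist of $0$ and the last leaf below each node of depth $k-j+1$. Let $U_a$ consist of the atoms of $W$ sent to leaves $1,\dots,a$. A level-$j$ atom supporting an atom of $U_a$ lies in $U_{a_j^-}$ if $j$ is odd, and in $U_{a_j^+}$ if $j$ is even. This gives the lower inclusion.

For the upper inclusion, apply the same construction to the operator $X\mapsto\overline{T(\overline X)}$ with least and greatest fixed points exchanged. Its answer is the complement of $W$. Take the $V_b$ to be the complements of the resulting chain. ∎

We order pairs componentwise and use the following facts.

- Goodness at a pair implies goodness at every smaller pair.
- $\emptyset$ is good at $(0,b)$, and $\top$ is good at $(a,0)$.
- Each $\pi_i$ is monotone, and $\pi_i(a,b)\le(a,b)$ whenever $a,b\in B_j$ are positive and $i\le j$.

*Proof of Theorem 5.* We save checkpoints at several scales and recompute between them, a familiar device [8]. Here, however, a checkpoint holds only one group. When the other groups are recomputed up to that checkpoint, the saved group stays constant. It can then sit in its own working registers, so its spare registers become available again.

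Put $K=\lceil M^{1/(L+1)}\rceil$, and order the groups linearly, compatibly with their levels. The procedure $\mathrm{Solve}(S,a,b)$ makes the working registers of the groups in $S$ good at $(a,b)$. On return, all other working registers and all saved copies are as they were on entry.

**Entry conditions.** If $S\ne\emptyset$, let $j$ be the highest level in $S$. We require:

1. $a,b\in B_j$.
2. If $a,b\ge1$, each IDB $d$ outside the groups of $S$ has $f_d$ good at $\pi_{\ell(d)}(a,b)$.
3. Each group of $S$ has at most one current *row copy* in spare registers. Such a copy has a *position* $p\in B_j$ and a *depth* $\delta\in\{1,\dots,L\}$. It is good at $(p,b)$, and $a-p\le K^{L+1-\delta}$. These copies have distinct depths.
4. The same holds for *column copies*, which are good at $(a,p)$ and satisfy $b-p\le K^{L+1-\delta}$.

A group without a current row copy has row depth $0$, and likewise for columns. Copies that are not current, or whose group is outside $S$, stay in their registers and are ignored.

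**The procedure.** Use the first case that applies.

*Base.* If $S=\emptyset$, return. If $a=0$, set the working registers of $S$ to $\emptyset$ and return. If $b=0$, set them to $\top$ and return.

*Release.* Suppose a group $i\in S$ has a current row copy of position at least $a$, or a current column copy of position at least $b$. Move that copy into the working registers of $i$, freeing its spare registers. Call $\mathrm{Solve}(S\setminus\{i\},a,b)$, and then restore the copy from the working registers.

*Sweep.* Let $h$ be the highest group of $S$, of level $j$. We describe the case of odd $j$; for even $j$, exchange the two coordinates, and rows with columns.

Let $\delta$ be the largest row depth in $S$. Let $x_0$ be the position of the corresponding copy, or $0$ if $\delta=0$. With $\Lambda=K^{L-\delta}$ we have $0<a-x_0\le K\Lambda$.

Cut $[x_0,a]$ into pieces. From $x$, go to the largest $x'\in B_j$ with $x<x'\le\min(a,x+\Lambda)$; if there is none, go to the next element of $B_j$. Two successive pieces have total length greater than $\Lambda$, so there are fewer than $2K$ pieces.

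First make the *opening* call $\mathrm{Solve}(S,x_0,b)$. Then treat the pieces $[x,x']$ from left to right.

- *Freeze.* If $x$ and $x'$ are consecutive in $B_j$, call $\mathrm{Solve}(S\setminus\{h\},x',b)$. Then execute $f_c:=T_c(f_1,\dots,f_I)$ for each $c$ in $h$.
- *Save.* Otherwise, choose the lowest group of $S$ with no current copy of either kind; if there is none, choose a group of least row depth. Copy its working registers to spare registers, as its current row copy, with position $x$ and depth $\delta+1$. Call $\mathrm{Solve}(S,x',b)$. Then discard this copy, and reinstate the previous one if there was one.

**Correctness.** In a recursive call, $S$ and $(a,b)$ do not increase, and a changed coordinate lies in $B_j$. This preserves condition 1, condition 2 for groups already outside $S$, and conditions 3 and 4 for existing copies.

In a release, the moved copy is good at $(a,b)$. So it satisfies both condition 2 for the subcall and the required conclusion.

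In a sweep, the working registers of $S$ are good at $(x,b)$ before the piece $[x,x']$ is treated. For a freeze, $\pi_j(x',b)=(x,b)$, which gives condition 2 for $h$. After the subcall, Lemma 6 applies at $(x',b)$. Each updated register of $h$ is good at $(x',b)$, hence still good at $(x,b)$, so the updates can be made one at a time.

For a save, $2\le x'-x\le\Lambda=K^{L-\delta}$. Thus $\delta+1\le L$, and the new copy satisfies condition 3.

We show next that the recursion is finite. It follows that $\mathrm{Solve}(\text{all groups},M,M)$, started without copies, computes $W$.

**The number of saves.** Follow a branch of the tree of calls, and while $S\neq\emptyset$ put
$$\Phi=(\text{least row depth in }S)-(\text{number of groups in }S\text{ of row depth }0).$$
Removing a group cannot decrease $\Phi$. Opening calls and column saves leave it unchanged.

A row save always chooses a group of least row depth. If that depth is $0$, the number of zeros drops. Otherwise all row depths are distinct, and their minimum rises. In both cases $\Phi$ increases. Since $\Phi\le L$, we obtain:

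$(\dagger)$ *Below a call in which $z$ groups of $S$ have row depth $0$, a branch contains at most $L+z$ row saves. The same holds for columns.*

In particular, a branch contains at most $2(g+L)$ saves. It contains at most $g$ releases and freezes together, since each removes a group. An opening call falls into the base case or the release case. So every branch has length $O(g+L)$.

**Space.** We show that at most $6L$ copies are held at any time. If $L=0$ there are no saves, so let $L\ge1$.

The following invariant holds along a branch, up to and including its first call with $|S|\le2L$: every copy held is a current copy of a group in $S$, no group has two, and the groups with a copy are among the $2L$ lowest of $S$.

To check it, consider a call with $|S|>2L$. Before a save, at most $(L-1)+L$ groups have a copy, so the chosen group has none and is among the $2L$ lowest. A release removes a group together with its only copy. A freeze removes the highest group, which has no copy. So the invariant is preserved, and at most $2L$ copies are held in this part of the branch.

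At the first call with $|S|\le2L$, let $z$ groups have row depth $0$. Exactly $|S|-z$ row copies are held. By $(\dagger)$, their number never exceeds $|S|+L\le3L$ further down the branch. The same holds for column copies. Each copy occupies at most $w$ registers, so $6Lw$ spare registers suffice.

**Time.** Consider a path from the root with $n_r$ releases, $n_f$ freezes and $n_s$ saves. At its end $n_s-n_r$ copies are held. Therefore
$$n_f+n_s\le(g-n_r)+(n_r+6L)=g+6L .$$
Also $n_f+n_s\le g+2(g+L)$, so $n_f+n_s\le E$.

A call has at most one opening or release child, and fewer than $2K$ other children. Hence at most $(2K)^E$ paths share a given sequence of call types, and there are $2^{O(g+L)}$ such sequences. We can charge $O(I)$ instructions to each call. Since $K\le2M^{1/(L+1)}$, the bound follows. ∎

The procedure never inspects a register. Its control needs only the recursion stack and arithmetic on the tree $\mathcal T(N,k)$, which take a number of bits polynomial in $g$, $L$ and $\log N$.

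**Corollary 7.** *The following bounds are achieved with elementary instructions.*

1. *A fixed program with one IDB per level can be evaluated with six spare registers in $n^{k/2+3+o(1)}$ steps.*
2. *For $0<\varepsilon\le1$, every program can be evaluated with at most $(1+\varepsilon)I$ registers in $(2^knI)^{O(1/\varepsilon)}$ steps.*
3. *For $0<\eta\le1$, a fixed program can be evaluated with $O(I/\eta)$ registers in $O(n^{2+\eta})$ steps. The constant in the number of registers is absolute.*

*Proof.* For a fixed program, $\widehat M=n^{1+o(1)}$. In general, $\widehat M\le2^kN^2$. For 1, take $w=L=1$.

For 2 and 3, take $w=\lceil I/k\rceil\le2I/k$, so that $g\le2k$ groups suffice. For 2, put $L=\lfloor\varepsilon I/(6w)\rfloor\le k$. Then $L+1>\varepsilon k/12$, so $E/(L+1)\le6+24/\varepsilon$. For 3, put $L=\lceil12k/\eta\rceil$, so that $E/(L+1)\le2+\eta/2$. ∎

Let $\gamma(k,I,e)$ be the infimum of the numbers $\gamma$ such that every program with $I$ IDBs on $k$ levels can be evaluated in $O(n^\gamma)$ steps by a positive register machine with $I+e$ registers.

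**Corollary 8.** *If $k$ divides $I$, then $\gamma(k,I,0)=k$, and for $e\ge1$*
$$\Big\lceil\frac{kI}{I+2ke}\Big\rceil\le\gamma(k,I,e)\le\min\Big(k,\ 6+\frac{24I}{e}\Big).$$
*Hence $\gamma(k,I,e)=\Theta(\min(k,1+I/e))$. The same bounds hold for systems of $I$ Modal $\mu$-calculus equations in $k$ alternating blocks, with the evaluation of a right-hand side in place of a rule application.*

*Proof.* The lower bound is Theorem 4. It is at least $1$ and at least $\frac13\min(k,I/e)$. Theorem 5 with $L=0$ and one group per level gives $\gamma\le k$. Taking $w=\lceil I/k\rceil$ and $L=\lfloor e/(6w)\rfloor$ gives the other upper bound, as in Corollary 7.

Theorem 5 uses only the monotonicity of $T$, so it applies to modal equations. To transfer Theorem 4, replace each tuple $(x,y_1,\dots,y_I)$ of $R_c$ by a new state. This state has an edge labelled $R_c$ coming from $x$, and an edge labelled $d$ going to each $y_d$. The equations are
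$$X_c=\mathit{star}\vee\langle R_c\rangle\bigwedge_d\langle d\rangle X_d .$$
There are $O(I^2m)$ new states. They belong to no register value other than $\top$, so the proof is unchanged. ∎

## 4 Conclusion

On positive register machines, the exponent of Algorithm1 cannot be lowered without more space. For $0<\varepsilon\le1$, a space overhead $\varepsilon$ gives the worst-case exponent $\Theta(\min(k,1/\varepsilon))$.

The earlier lower bounds we know are of three kinds: exponential bounds for particular algorithms [7], quasi-polynomial bounds for methods tied to universal trees [1,4], and an $\Omega(n^2/\log n)$ bound for black-box algorithms [14]. Theorem 4 covers every positive schedule within a given space. It does not apply to algorithms that complement sets or work directly on the tuples of the database. In particular, it is compatible with the polynomial-time algorithm for explicit parity games reported in [10].

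On the side of upper bounds, the set-based algorithms of [3] and [12] keep $O(k\log N)$ and $O(\log k)$ sets of game positions respectively. In our setting, each such set corresponds to $I$ registers. Corollary 7 needs only $(1+\varepsilon)I$ registers and remains polynomial for fixed $\varepsilon$ and $k=O(\log N)$. For much larger $k$ those algorithms are faster, since they are quasi-polynomial and our bound is exponential in $k$.

We do not know whether $O(I)$ registers allow quasi-polynomial time for all $k$, nor whether a bound like Theorem 4 holds when complement is allowed.

## References

[1] A. Arnold, D. Niwiński, P. Parys, *A quasi-polynomial black-box algorithm for fixed point evaluation*, CSL 2021.

[2] A. Browne, E. Clarke, S. Jha, D. Long, W. Marrero, *An improved algorithm for the evaluation of fixpoint expressions*, TCS 178, 1997, 237–255.

[3] K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil, *Quasipolynomial set-based symbolic algorithms for parity games*, LPAR 2018.

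[4] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys, *Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games*, SODA 2019.

[5] E. A. Emerson, C.-L. Lei, *Efficient model checking in fragments of the propositional $\mu$-calculus*, LICS 1986, 267–278.

[6] E. Foustoucos, I. Guessarian, *Complexity of Monadic inf-datalog. Application to temporal logic*, arXiv:cs/0603122.

[7] O. Friedmann, *Recursive algorithm for parity games requires exponential time*, RAIRO Theor. Inform. Appl. 45, 2011.

[8] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optimization Methods and Software 1, 1992.

[9] I. Guessarian, E. Foustoucos, T. Andronikos, F. Afrati, *On temporal logic versus Datalog*, TCS 303, 2003.

[10] S. Jha, P. Chalasani, *Polynomially many queries suffice for black-box nested fixpoint evaluation*, arXiv:2612.42286, 2026.

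[11] M. Jurdziński, R. Lazić, *Succinct progress measures for solving parity games*, LICS 2017.

[12] M. Jurdziński, R. Morvan, K. S. Thejaswini, *Universal algorithms for parity games and nested fixpoints*, in Principles of Systems Design, LNCS 13660, 2022.

[13] M. Karchmer, A. Wigderson, *Monotone circuits for connectivity require super-logarithmic depth*, SIAM J. Discrete Math. 3, 1990.

[14] P. Parys, *Some results on complexity of $\mu$-calculus evaluation in the black-box model*, RAIRO Theor. Inform. Appl. 47, 2013.

[15] R. S. Streett, E. A. Emerson, *An automata theoretic decision procedure for the propositional mu-calculus*, Information and Computation 81, 1989.
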